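\documentclass[12pt]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\eapp}{\epsilon_{\mathrm{app}}}
\newcommand{\tout}{\theta_{\mathrm{out}}}

\title{Tight Sample Complexity of Conflict-Avoidant Multi-Objective Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-task reinforcement learning (MTRL), a shared policy improves on all tasks at once when it moves along the conflict-avoidant (CA) direction. This direction is expensive to estimate. The multi-task actor-critic of Wang, Xiao, Ban, Ji and Zou uses $\cO(\epsilon^{-5})$ samples to reach Pareto stationarity $\epsilon+\eapp$ while keeping each update within $\epsilon+\sqrt{\eapp}$ of the CA direction, where $\eapp$ is the approximation error of the critic. We show that the costs of stationarity and of conflict avoidance add rather than multiply. Our Track-and-Refine Actor-Critic (TRAC) reaches stationarity $\epsilon+\eapp^2$, with CA distance $\delta+\sqrt{\eapp}$ at each update, from $\widetilde\cO(\epsilon^{-3/2})+\cO(\delta^{-4})$ samples per task. For $\delta=\epsilon$ this is $\cO(\epsilon^{-4})$, which we prove optimal already for two tabular tasks. A Monte Carlo option removes $\eapp$ and, with high probability, improves every task at every step. We also prove that $\widetilde\Theta(\epsilon^{-3/2}+\delta^{-4})$ is the minimax sample complexity over smooth policy classes when the output may not degrade any task.
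\end{abstract}

\section{Introduction}
Many applications of reinforcement learning (RL) ask one policy to serve several tasks. With $K$ tasks and a policy parameter $\theta$, this leads to the MTRL problem
\begin{align}
\max_{\theta}\ \big(J^1(\theta),\dots,J^K(\theta)\big),
\end{align}
where $J^k$ is the return on task $k$. Ascending a fixed weighted sum of the returns can help some tasks at the expense of others. The multiple-gradient descent algorithm (MGDA) \cite{desideri} avoids this by following the CA direction, the shortest vector in the convex hull of the task gradients.

Wang et al.\ \cite{wang} analyzed this idea for actor-critic methods with a linear critic. Their MTAC-CA algorithm stays close to the CA direction and uses $\cO(\epsilon^{-5})$ samples. Their MTAC-FC algorithm uses $\cO(\epsilon^{-3})$ samples but has no such guarantee. The first bound is a product: CA distance $\delta$ costs $\delta^{-4}$ samples, and this price is paid in each of $\epsilon^{-1}$ iterations. The same product arises from the recent per-iterate bounds for supervised learning in \cite{huang}. This suggests the following question.

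\textit{How many samples are needed to reach a Pareto stationary policy if every update must stay within $\delta$ of the CA direction?}

There are two obstacles. The CA direction is only $\frac12$-H\"older continuous in the gradients, so it requires very accurate gradient estimates. Also, both the sampling distribution and the critic's target change with the policy, which makes earlier samples hard to reuse.

\subsection{Contributions}
\textbf{Track-and-refine algorithm.} TRAC keeps a coarse, variance-reduced estimate of the task gradients and uses it to measure the length $\nu_t$ of the CA direction. It then refines the direction with a batch of size proportional to $\nu_t^2\delta^{-4}$. Each step gains an amount proportional to $\nu_t^2$, so all refinements together cost $\cO(\delta^{-4})$.

\textbf{Additive sample complexity.} TRAC uses $\widetilde\cO(\epsilon^{-3/2})+\cO(\delta^{-4})$ samples per task (Table~\ref{tab}). With $\delta=\epsilon$, this improves the main result of \cite{wang} from $\cO(\epsilon^{-5})$ to $\cO(\epsilon^{-4})$ and lowers the stationarity floor from $\eapp$ to $\eapp^2$. With $\delta=\epsilon^{3/8}$, the cost is $\widetilde\cO(\epsilon^{-3/2})$. This is below the $\widetilde\cO(\epsilon^{-2})$ cost of multi-objective actor-critic methods that do not control the CA distance.

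\textbf{Matching lower bounds.} Every learner needs $\Omega(\delta^{-4})$ samples, even with three states and $\eapp=0$. Every learner that does not degrade the initial policy needs $\widetilde\Omega(\epsilon^{-3/2})$ samples. Both bounds allow the learner a generative model and full knowledge of the policy class.

\begin{table}[ht]
\centering
\caption{Orders of the guarantees. Stationarity is measured by a squared norm.}
\label{tab}
\begin{tabular}{llll}
\toprule
Method & Stationarity & CA distance per step & Samples per task\\
\midrule
MTAC-CA \cite{wang} & $\epsilon+\eapp$ & $\epsilon+\sqrt{\eapp}$ & $\cO(\epsilon^{-5})$\\
MTAC-FC \cite{wang} & $\epsilon+\eapp$ & constant & $\cO(\epsilon^{-3})$\\
MOAC, MOCHA \cite{zhou,hairi} & $\epsilon+{}$critic error & no guarantee & $\widetilde\cO(\epsilon^{-2})$\\
\midrule
TRAC-TD & $\epsilon+\eapp^2$ & $\delta+\sqrt{\eapp}$ & $\widetilde\cO(\epsilon^{-3/2})+\cO(\delta^{-4})$\\
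TRAC-MC & $\epsilon$ & $\delta$ & $\widetilde\cO(\epsilon^{-3/2})+\cO(\delta^{-4})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related works}
All rates below are converted to the squared-norm convention.

\textbf{MTRL.} The closest work is \cite{wang}, whose problem and performance measures we adopt. The methods of \cite{zhou,hairi} reach Pareto stationarity with $\widetilde\cO(\epsilon^{-2})$ samples. They handle Markovian sampling, whereas we, like \cite{wang}, rely on resets. Variance reduction for a fixed nonlinear scalarization of the returns is studied in \cite{guidobene}.

\textbf{Stochastic MGDA and the CA distance.} The H\"older continuity of the CA direction is established in \cite{svaiter,chen3}. The Lipschitz continuity of its norm goes back to \cite{svaiter}, and Chen \cite{chen26} used it to sharpen stationarity rates. Our Lemma~\ref{lem:sens} is a version of these facts. In supervised learning, MoCo+ \cite{fernando} and ClipVR-MGDA \cite{zhuo} reach stationarity with $\cO(\epsilon^{-3/2})$ samples. MoCo+ controls the CA distance on average over iterations, and the main theorem for ClipVR-MGDA concerns stationarity only. Huang and Chen \cite{huang} show that the H\"older exponent $\frac12$ is sharp. For two objectives they bound the per-iterate CA distance by the batch size to the power $-\frac14$. Their bounds certify distance $\delta$ at all iterates with $\cO(\epsilon^{-2}+\epsilon^{-1}\delta^{-4})$ samples. Adaptive batches based on a relative-error test appear in \cite{zhao}. Such a test enlarges the batch as the direction shortens, while our refinement does the opposite.

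\textbf{Variance reduction and lower bounds.} Our tracker uses the SARAH/SPIDER recursion \cite{nguyen,fang}, restarted according to accumulated movement as in \cite{ganesh}. We apply it to the moments that define least-squares temporal difference (TD) learning \cite{bradtke}. The random horizon with parameter $\sqrt\gamma$ comes from \cite{zhang}, and the mixture weights come from \cite{veach}. For one task and no critic, Paczolay et al.\ \cite{paczolay} obtain $\cO(\epsilon^{-3/2})$ by defensive importance sampling and prove a matching lower bound in a black-box model. See also \cite{cesani} for minimax results on variance-reduced policy gradient. Our Theorem~\ref{thm:epslower} borrows the chain idea of \cite{carmon,arjevani} and realizes it in a finite MDP with a known policy class.

\section{Problem formulation}
Task $k\in[K]$ is a Markov decision process (MDP) $(\mathcal S,\mathcal A,\gamma,P_k,r_k)$ with $\gamma\in(0,1)$, rewards in $[0,1]$ and initial distribution $\xi_0^k$. The policies $\pi_\theta(a|s)$, $\theta\in\R^m$, are positive densities that are differentiable in $\theta$. Write $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$. Let $Q_\theta^k$ be the discounted action-value function, and let
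\[
d_\theta^k=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathbb P\big((s_h,a_h)\in\cdot\mid\xi_0^k,\pi_\theta,P_k\big)
\]
be the visitation distribution. We normalize the return so that
\begin{align}\label{eq:pg}
J^k(\theta)=\E_{d_\theta^k}[r_k]\in[0,1],\qquad \nabla J^k(\theta)=\E_{d_\theta^k}[Q_\theta^k\psi_\theta].
\end{align}
The second identity is the policy gradient theorem \cite{sutton}. A \emph{sample} is one reset or one transition. In \cite{wang}, draws from $d^k_\theta$ are assumed available and can be simulated by resets. We count every transition of such a simulation.

For $g=(g^1,\dots,g^K)$ with $g^k\in\R^m$, let $\varrho(g)$ be the point of least norm in the convex hull of the $g^k$. The CA direction at $\theta$ is $\varrho^*(\theta)=\varrho(\nabla J^1(\theta),\dots,\nabla J^K(\theta))$. We write $\varrho_t^*=\varrho^*(\theta_t)$.

\begin{definition}
The CA distance of an update direction $\varrho_t$ used at $\theta_t$ is $\|\varrho_t-\varrho_t^*\|$.
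\end{definition}
\begin{definition}
A random output $\tout$ is $\epsilon$-accurate Pareto stationary if $\E\|\varrho^*(\tout)\|^2\le\epsilon$.
\end{definition}

We bound the CA distance of the direction actually taken. In \cite[Prop.~1]{wang}, the direction is first averaged over the actor's batch.

\textbf{Notations.} Matrices and tuples of matrices carry the Frobenius norm. The symbol $\cO$ hides dependence on $\gamma$, on the constants $C$ and $\lambda_A$ below, and on $\log(2K)$. A tilde also hides logarithms of the accuracy and confidence parameters.

\section{Main Results}
We describe the algorithm first, and then state the upper and lower bounds.

\subsection{Algorithm design}
A \emph{rollout} of task $k$ at $\theta$ draws $H$ with $\mathbb P(H=h)=(1-\sqrt\gamma)\gamma^{h/2}$, $h\ge0$. It then runs $\pi_\theta$ from $\xi_0^k$ to obtain $\tau=(s_0,a_0,\dots,s_{H+1},a_{H+1})$. Its expected cost is $\E[H+2]\le3/(1-\gamma)$ samples. Put $\omega_H=(1+\sqrt\gamma)\gamma^{H/2}$. TRAC averages a statistic $f^k(\theta,\tau)$ and converts the average to a gradient estimate by a map $\Gamma$. There are two options.

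\textit{Option I (TRAC-TD).} Given features $\phi^k$, write $\phi_h=\phi^k(s_h,a_h)$ and set
\[
f^k(\theta,\tau)=\omega_H\Big(\phi_H(\gamma\phi_{H+1}-\phi_H)^\top,\ \ \phi_H\,r_k(s_H,a_H),\ \ \psi_\theta(s_H,a_H)\phi_H^\top\Big).
\]
Let $\Gamma(\hat A,\hat b,\hat M)=\hat M\hat w$, where the critic $\hat w$ is the least-norm minimizer of $\|\hat Aw+\hat b\|$ over $\|w\|\le B$.

\textit{Option II (TRAC-MC).} Set $f^k(\theta,\tau)=\omega_H\,r_k(s_H,a_H)\sum_{h=0}^H\psi_\theta(s_h,a_h)$, and let $\Gamma$ be the identity.

\textbf{Critic update:} To carry an estimate from $\theta$ to $\theta'$, choose one of the two parameters by a fair coin and draw a rollout $\tau$ there. With $\ell=\sum_{h=0}^{H+1}\log\frac{\pi_{\theta'}(a_h|s_h)}{\pi_\theta(a_h|s_h)}$, form
\begin{align}\label{eq:Delta}
\Delta^k(\theta,\theta')=\big(1+\tanh\tfrac\ell2\big)f^k(\theta',\tau)-\big(1-\tanh\tfrac\ell2\big)f^k(\theta,\tau).
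\end{align}
The number of these corrections is proportional to the length of the last step.

\textbf{Weight update:} A fresh batch refines the gradients. Each refined gradient is projected onto a small ball around its coarse estimate, so an unlucky batch cannot spoil convergence. The weights then solve a quadratic program, which needs no further samples.

\textbf{Actor update:} The policy moves along the weighted direction with a constant step size.

Algorithm~\ref{alg} gives the details. The constants $G$, $B$ and $\kappa$ are defined in \eqref{eq:const}.

\begin{algorithm}[ht]
\caption{Track-and-Refine Actor-Critic (TRAC)}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta_0$ and $\epsilon,\delta,p,q\in(0,\frac12]$
\STATE $\eta=\sqrt\epsilon/15$,\quad $\bar T=\lceil7G/\epsilon\rceil$,\quad $N=\lceil16\kappa^2G^2\eta^{-2}\log(2K\bar T/p)\rceil$
\FOR{$t=0,1,2,\dots$}
\STATE \textbf{\textit{Critic update:}} if $t\ge1$, set $n_t=\lceil N\|\theta_t-\theta_{t-1}\|\rceil$
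\IF{$t=0$ or $c+n_t>N$}
\STATE Restart: for each $k$, let $X_t^k$ be the mean of $N$ fresh draws of $f^k(\theta_t,\tau)$; set $c=0$
\ELSE
\STATE For each $k$, let $X_t^k$ be $X_{t-1}^k$ plus the mean of $n_t$ fresh draws of $\Delta^k(\theta_{t-1},\theta_t)$
\STATE Set $c=c+n_t$
\ENDIF
\STATE Set $u_t^k=\Gamma(X_t^k)$ for each $k$, and $\nu_t=\|\varrho(u_t)\|$
\IF{$\nu_t\le13\eta$ or $\sum_{j\le t}\nu_j^2>5G$}
\STATE Set $T=t$ and \textbf{return} $\tout=\theta_{\hat t}$, where $\hat t\in\arg\min_{j\le T}\nu_j$
\ENDIF
\STATE \textbf{\textit{Weight update:}} set $N_t=\lceil72\kappa^2G^2\nu_t^2\delta^{-4}\log(2K/q)\rceil$
\STATE For each $k$, let $Y_t^k$ be the mean of $N_t$ fresh draws of $f^k(\theta_t,\tau)$
\STATE Let $v_t^k$ be the projection of $\Gamma(Y_t^k)$ onto $\{v:\|v-u_t^k\|\le\eta\}$
\STATE Choose $\lambda_t$ in the probability simplex to minimize $\|\sum_k\lambda^kv_t^k\|$
\STATE \textbf{\textit{Actor update:}} $\varrho_t=\sum_k\lambda_t^kv_t^k=\varrho(v_t)$ and $\theta_{t+1}=\theta_t+\varrho_t/G$
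\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}
\subsubsection{Assumptions and definitions}
\begin{assumption}[Smoothness]\label{as:smooth}
There is $C\ge1$ such that $\|\psi_\theta(s,a)\|\le C$ and $\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le C\|\theta-\theta'\|$ for all $s,a,\theta,\theta'$.
\end{assumption}
In \cite{wang} the Lipschitz condition is printed for $\log\pi_\theta$. The smoothness result imported there from \cite{xu} assumes it for $\psi_\theta$, as we do. We need no ergodicity assumption.

For Option I, let $(s,a)\sim d_\theta^k$, let $(s',a')$ be the next pair, and write $\phi=\phi^k(s,a)$ and $\phi'=\phi^k(s',a')$. Define
\[
A_\theta^k=\E[\phi(\gamma\phi'-\phi)^\top],\qquad b_\theta^k=\E[\phi\,r_k(s,a)],\qquad M_\theta^k=\E[\psi_\theta(s,a)\phi^\top].
\]
\begin{assumption}[Solvability, for Option I only]\label{as:solve}
There is $\lambda_A>0$ such that $y^\top A_\theta^ky\le-\lambda_A\|y\|^2$ for all $k,\theta,y$. Moreover, $\|\phi^k(s,a)\|\le C$ for all $k,s,a$.
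\end{assumption}
\begin{definition}[Approximation error \cite{wang}]
With the TD fixed point $w_\theta^{*k}=-(A_\theta^k)^{-1}b_\theta^k$, let
\[
\eapp=\sup_{\theta,k}\Big(\E_{d_\theta^k}\big[(\phi^\top w_\theta^{*k}-Q_\theta^k)^2\big]\Big)^{1/2}.
\]
\end{definition}
We use the constants
\begin{align}\label{eq:const}
G=\frac{75C^3}{(1-\gamma)^2},\qquad B=\frac C{\lambda_A},\qquad
(\kappa,\zeta)=\begin{cases}\big(B+2C^2(1+B)/\lambda_A,\ C\eapp\big)&\text{in Option I},\\(1,\ 0)&\text{in Option II}.\end{cases}
\end{align}
The algorithm does not need to know the bias level $\zeta$. Let $F^k(\theta)=\E f^k(\theta,\tau)$ for a rollout at $\theta$, and let $\bar g^k(\theta)=\Gamma(F^k(\theta))$. The \emph{tracking event} is
\[
\cE=\big\{\|u_t^k-\bar g^k(\theta_t)\|\le\eta\ \text{ for all }t\le T\text{ and }k\in[K]\big\}.
\]

\subsubsection{Theoretical analysis for TRAC}
The results of this part hold under Assumption~\ref{as:smooth}, together with Assumption~\ref{as:solve} for Option I. We begin with the CA distance.

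\begin{proposition}\label{prop:ca}
Let $\zeta_t=\sqrt{\zeta(2\|\varrho_t^*\|+\zeta)}$. For every $t\ge0$ and $y\ge1$,
\[
\mathbb P\big(\cE,\ t<T,\ \|\varrho_t-\varrho_t^*\|>y\delta+\zeta_t\big)\le q^{y^4}.
\]
\end{proposition}
The bias $\zeta_t$ is $\cO(\sqrt{\eapp})$, and it falls to $\cO(\eapp)$ once $\|\varrho_t^*\|=\cO(\eapp)$. The main theorem bounds the total cost of this accuracy.

\begin{theorem}\label{thm:main}
We have $\mathbb P(\cE)\ge1-p$, and the following statements hold.
\begin{enumerate}
\item[(a)] In every run, $T<\bar T$ and the number of rollouts per task is at most
\[
N\Big(1+\frac1\eta\Big)+3\bar T+\frac{360\kappa^2G^3}{\delta^4}\log\frac{2K}q
=\cO\Big(\epsilon^{-3/2}\log\frac K{\epsilon p}+\delta^{-4}\log\frac Kq\Big).
\]
The expected number of samples is at most $3/(1-\gamma)$ times this bound.
\item[(b)] On $\cE$, we have $\|\varrho^*(\tout)\|^2\le\max\{\epsilon,225\zeta^2\}$.
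\item[(c)] On $\cE$, each step $t<T$ with $\|\varrho_t^*\|>15\zeta$ satisfies
\[
J^k(\theta_{t+1})\ge J^k(\theta_t)+\nu_t^2/(5G)\qquad\text{for all }k\in[K].
\]
If $\zeta\le\eta$, as in Option II, then on $\cE$ this holds at every step and $\tout=\theta_T$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:mean}
Take $p=\min\{\epsilon,\delta\}$ and $q=\frac12$. Then, for every $t$,
\[
\E\|\varrho^*(\tout)\|^2=\cO(\epsilon+\eapp^2),\qquad
\E\big[\mathbf 1\{t<T\}\|\varrho_t-\varrho_t^*\|\big]=\cO(\delta+\sqrt{\eapp}).
\]
Each task uses $\widetilde\cO(\epsilon^{-3/2})+\cO(\delta^{-4})$ samples in expectation, which is $\cO(\epsilon^{-4})$ for $\delta=\epsilon$. In Option II the $\eapp$ terms are absent.
\end{corollary}

\begin{corollary}\label{cor:hp}
Take $q=p/\bar T$. With probability at least $1-2p$, the conclusions of Theorem~\ref{thm:main}(b) and (c) hold and $\|\varrho_t-\varrho_t^*\|\le\delta+\zeta_t$ for all $t<T$ simultaneously. Each task uses $\widetilde\cO(\epsilon^{-3/2}+\delta^{-4})$ samples in expectation.
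\end{corollary}

Thus any $\delta\ge\epsilon^{3/8}$ leaves the order of the sample complexity unchanged. For Option II, the proofs use the MDP only through Lemma~\ref{lem:stat} and the bound $J^k\in[0,1]$. They therefore also cover supervised problems with bounded objectives and bounded, Lipschitz sample gradients. There $f^k$ is a sample gradient and $\Delta^k$ is a difference of two gradients on the same sample.

\subsubsection{Lower bounds}
A \emph{learner} knows everything except the kernels $P_k$ and the distributions $\xi_0^k$. It may sample adaptively from any $\xi_0^k$ or $P_k(\cdot|s,a)$. It reports iterates $\theta_1,\dots,\theta_T$, directions $\varrho_0,\dots,\varrho_{T-1}$ and an output $\tout\in\{\theta_0,\dots,\theta_T\}$. No update rule is imposed. Fix any $\gamma\in(0,1)$.

\begin{theorem}\label{thm:deltalower}
Let $\epsilon<1/576$, $\delta\le1/72$ and $q\le1/4$. There are two instances with two tasks, three states and two actions that satisfy Assumptions~\ref{as:smooth} and~\ref{as:solve} with $C=1$, $\lambda_A=(1-\gamma)/24$ and $\eapp=0$, and have the following property. Suppose that on each of them, with probability at least $1-q$, a learner achieves $\|\varrho^*(\tout)\|^2\le\epsilon$ and its first update, if any, has CA distance at most $\delta$. Then on one of them its expected number of samples is at least
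\[
\frac{\log(1/q)}{8(36\delta)^4}.
\]
\end{theorem}
By Markov's inequality, guarantees in expectation also require $\Omega(\delta^{-4})$ samples. Hence the rate $\cO(\epsilon^{-4})$ in Corollary~\ref{cor:mean} is optimal up to a constant factor. The instances satisfy the ergodicity assumption of \cite{wang} as well.

\begin{theorem}\label{thm:epslower}
For all sufficiently small $\epsilon$, there is a family of single-task, four-state MDPs with a common policy class that satisfies Assumption~\ref{as:smooth} with $C=1$, and has the following property. Suppose that on each member, with probability at least $\frac12$, a learner achieves
\[
\|\nabla J(\tout)\|^2\le\epsilon\qquad\text{and}\qquad J(\tout)\ge J(\theta_0)-\gamma/512.
\]
Then on some member its expected number of samples is $\Omega(\epsilon^{-3/2}\log^{-12}(1/\epsilon))$. Both $m$ and $|\mathcal A|$ are polynomial in $1/\epsilon$.
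\end{theorem}

\begin{corollary}\label{cor:minimax}
Consider all two-task instances that satisfy Assumption~\ref{as:smooth} with $C=1$. Require that, with probability at least $\frac34$, we have $\|\varrho^*(\tout)\|^2\le\epsilon$, $J^k(\tout)\ge J^k(\theta_0)$ for both tasks, and CA distance at most $\delta$ at every update. For small $\epsilon$ and $\delta$, the minimax expected number of samples is $\widetilde\Theta(\epsilon^{-3/2}+\delta^{-4})$.
\end{corollary}

\section{Proof sketch (TRAC)}
We outline the upper bound for $\zeta=0$. Complete proofs are in the appendices.

\textbf{Step 1 (Ascent needs only coarse gradients):} While $\nu_t>13\eta$, gradient errors of order $\eta$ still let every task gain $\Omega(\nu_t^2)$. Returns are bounded, so $\sum_t\nu_t^2=\cO(1)$ and the path has length $\cO(1/\eta)$.

\textbf{Step 2 (Cost of tracking):} Keeping the error below $\eta$ costs $\widetilde\cO(\eta^{-2})$ rollouts per unit of path length. The total is $\widetilde\cO(\eta^{-3})=\widetilde\cO(\epsilon^{-3/2})$.

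\textbf{Step 3 (Local sensitivity):} A gradient error $e$ moves the CA direction by $\cO(\sqrt{\nu_te})$. Distance $\delta$ therefore needs only $e\approx\delta^2/\nu_t$, or about $\nu_t^2\delta^{-4}$ rollouts.

\textbf{Step 4 (Amortization):} The cost in Step 3 is proportional to the gain in Step 1, so it sums to $\cO(\delta^{-4})$. The projection keeps Step 1 valid even when a refinement fails. No union bound over refinements is needed, and so this term carries no logarithm of $\epsilon$ or $\delta$.

\section{Conclusion}
Following the CA direction for a whole run costs the same order of samples as finding it once in the worst case, plus the cost of reaching stationarity. This gives the optimal rate $\epsilon^{-4}$ in the regime of \cite{wang}, and the minimax rate $\widetilde\Theta(\epsilon^{-3/2}+\delta^{-4})$ in the setting of Corollary~\ref{cor:minimax}.

The results are theoretical, and we report no experiments. TRAC needs resets, Option I stores moment matrices, and the dependence on $1-\gamma$ is not optimized. Theorem~\ref{thm:deltalower} concerns guarantees for each update rather than averages over updates. Theorem~\ref{thm:epslower} uses its condition on $J(\tout)$, and its instances do not come with an accurate linear critic. We leave open whether $\epsilon^{-3/2}$ remains necessary without that condition, or when $\eapp=0$ with $\lambda_A$ fixed.

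\appendices

\section{Notations and lemmas}
We write $\bar g_t=(\bar g^k(\theta_t))_{k\in[K]}$. An \emph{epoch} consists of a restart and the iterations that follow it before the next restart.

\begin{lemma}[{\cite[Thm.~3.5]{pinelis}}]\label{lem:pin}
Let $Z_1,\dots,Z_n$ be martingale differences in a Euclidean space with $\|Z_j\|\le a$. Then, for $x>0$,
\[
\mathbb P\Big(\max_{i\le n}\Big\|\sum_{j\le i}Z_j\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2na^2}\Big).
\]
\end{lemma}

\begin{lemma}[{cf.\ \cite{svaiter,chen3,chen26}}]\label{lem:sens}
For all $g$ and $k$, we have $\langle g^k,\varrho(g)\rangle\ge\|\varrho(g)\|^2$. If $\max_k\|g^k-v^k\|\le e$, then
\[
\big|\|\varrho(g)\|-\|\varrho(v)\|\big|\le e,\qquad
\|\varrho(g)-\varrho(v)\|^2\le e\big(\|\varrho(g)\|+\|\varrho(v)\|\big).
\]
\end{lemma}
\begin{proof}
Let $x=\varrho(g)$ and $y=\varrho(v)$. Optimality gives $\langle x,x'-x\rangle\ge0$ for every $x'$ in the convex hull of $g$. This proves the first claim. Applying the weights of $y$ to $g$ gives such an $x'$ with $\|x'-y\|\le e$. Hence $\|x\|\le\|y\|+e$ and $\langle x,x-y\rangle\le e\|x\|$. By symmetry, $\|y\|\le\|x\|+e$ and $\langle y,y-x\rangle\le e\|y\|$. Adding the two inner-product bounds finishes the proof.
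\end{proof}

\begin{lemma}[Rollout statistics]\label{lem:stat}
In Option I, $F^k(\theta)=(A_\theta^k,b_\theta^k,M_\theta^k)$. In Option II, $F^k(\theta)=\nabla J^k(\theta)$. In both options,
\[
\|f^k\|\le G,\qquad \E\Delta^k(\theta,\theta')=F^k(\theta')-F^k(\theta),\qquad \|\Delta^k(\theta,\theta')\|\le G\|\theta'-\theta\|.
\]
Moreover, $\|\nabla J^k\|\le G$ and $\nabla J^k$ is $G$-Lipschitz.
\end{lemma}
\begin{proof}
We have $\mathbb P(H=h)\omega_h=(1-\gamma)\gamma^h$, which gives $F^k$ in Option I. For Option II, use also
\[
\nabla\E[r_k(s_h,a_h)]=\E\Big[r_k(s_h,a_h)\sum_{i\le h}\psi_\theta(s_i,a_i)\Big].
\]
The bounded score justifies differentiating under the expectation and the discounted sum.

The likelihood ratio of a rollout at $\theta'$ to one at $\theta$ is $e^\ell$. Their densities with respect to the equal mixture are therefore $2e^\ell/(1+e^\ell)=1+\tanh(\ell/2)$ and $1-\tanh(\ell/2)$. This gives the mean of \eqref{eq:Delta}.

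In either option, $\|f^k\|\le2C^2(H+2)\omega_H$, and $f^k(\cdot,\tau)$ is Lipschitz with constant $C^2(H+2)\omega_H$. Also $|\tanh(\ell/2)|\le|\ell|/2\le\frac12C(H+2)\|\theta'-\theta\|$. Thus
\begin{align*}
\|\Delta^k\|&\le\|f^k(\theta',\tau)-f^k(\theta,\tau)\|+|\tanh\tfrac\ell2|\big(\|f^k(\theta',\tau)\|+\|f^k(\theta,\tau)\|\big)\\
&\le3C^3(H+2)^2\omega_H\|\theta'-\theta\|.
\end{align*}
Since $(h+2)\gamma^{h/4}\le2+he^{-(1-\gamma)h/4}\le3.5/(1-\gamma)$, we have $3C^3(H+2)^2\omega_H\le G$. This proves both norm bounds. The claims about $\nabla J^k$ follow by taking expectations in Option II, which needs only Assumption~\ref{as:smooth}.
\end{proof}

\section{Critic part: tracking the task gradients}
\begin{lemma}\label{lem:gamma}
For all $\theta$, $k$ and $X$,
\[
\|\Gamma(X)-\bar g^k(\theta)\|\le\kappa\|X-F^k(\theta)\|,\qquad\|\bar g^k(\theta)-\nabla J^k(\theta)\|\le\zeta.
\]
\end{lemma}
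\begin{proof}
Option II is immediate. For Option I, drop $k$ and $\theta$. Assumption~\ref{as:solve} gives $\|Ay\|\ge\lambda_A\|y\|$, so $\|w^*\|\le B$ and $\bar g=Mw^*$. By \eqref{eq:pg},
\[
\|\bar g-\nabla J\|=\|\E[\psi(\phi^\top w^*-Q)]\|\le C\eapp.
\]
Let $X=(\hat A,\hat b,\hat M)$ and $e=\|X-F\|$. For $\|w\|\le B$, the residuals $Aw+b$ and $\hat Aw+\hat b$ differ by at most $(1+B)e$. By the choice of $\hat w$,
\[
\lambda_A\|\hat w-w^*\|\le\|A\hat w+b\|\le\|\hat Aw^*+\hat b\|+(1+B)e\le2(1+B)e.
\]
Since $\|M\|\le C^2$, we get $\|\hat M\hat w-Mw^*\|\le Be+C^2\|\hat w-w^*\|\le\kappa e$.
\end{proof}

The stopping rule, the projection and Lemma~\ref{lem:sens} imply that, in every run and for every $t<T$,
\begin{align}\label{eq:budget}
\nu_t>13\eta,\qquad\|\varrho_t\|\le\nu_t+\eta\le\tfrac{14}{13}\nu_t,\qquad\sum_{j<T}\nu_j^2\le5G.
\end{align}
In particular $T\le5G/(169\eta^2)<6.7G/\epsilon$. Since $G\ge75$, we have $T+1\le\bar T$.

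\begin{lemma}\label{lem:track}
$\mathbb P(\cE)\ge1-p$.
\end{lemma}
\begin{proof}
Fix a task $k$ and an epoch number $i\le\bar T$. List in order the rollouts that the critic draws for this task in this epoch. There are $N$ at the restart and at most $N$ afterwards. Let $Z_j$ be the $j$th statistic, minus its conditional mean given everything drawn before it, divided by the size of its batch. Set $Z_j=0$ if there is no $j$th rollout.

The parameters and the size of each batch are fixed before it is drawn. Hence $Z_1,\dots,Z_{2N}$ are martingale differences. By Lemma~\ref{lem:stat}, a restart term has norm at most $2G/N$. A correction term has norm at most $2G\|\theta_t-\theta_{t-1}\|/n_t\le2G/N$.

The means of the corrections telescope. So for every $t$ in the epoch, $X_t^k-F^k(\theta_t)$ is a partial sum of the $Z_j$. By Lemma~\ref{lem:pin}, some such error exceeds $\eta/\kappa$ with probability at most
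\[
2\exp\Big(-\frac{N\eta^2}{16\kappa^2G^2}\Big)\le\frac p{K\bar T}.
\]
There are at most $T+1\le\bar T$ epochs. A union bound and Lemma~\ref{lem:gamma} finish the proof.
\end{proof}

\section{CA distance and convergence analysis for TRAC}
\subsection{Proof of Proposition~\ref{prop:ca}}
Condition on the history just before the weight update at time $t$. Suppose that $t<T$ and $\max_k\|u_t^k-\bar g_t^k\|\le\eta$. This event is determined by that history and contains $\cE\cap\{t<T\}$.

Each $\bar g_t^k$ lies in the ball onto which we project, so the projection does not increase the distance to it. By Lemma~\ref{lem:gamma},
\[
e_t:=\max_k\|v_t^k-\bar g_t^k\|\le\kappa\max_k\|Y_t^k-F^k(\theta_t)\|.
\]
Both $\|\varrho(v_t)\|$ and $\|\varrho(\bar g_t)\|$ are at most $\nu_t+\eta\le\frac{14}{13}\nu_t$. Also $\|\varrho(\bar g_t)\|\le\|\varrho_t^*\|+\zeta$. Two applications of Lemma~\ref{lem:sens} give
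\[
\|\varrho_t-\varrho_t^*\|\le\|\varrho(v_t)-\varrho(\bar g_t)\|+\|\varrho(\bar g_t)-\varrho_t^*\|\le\sqrt{3\nu_te_t}+\zeta_t.
\]
If this exceeds $y\delta+\zeta_t$, then $\|Y_t^k-F^k(\theta_t)\|>y^2\delta^2/(3\kappa\nu_t)$ for some $k$. By Lemma~\ref{lem:pin} with $n=N_t$ and $a=2G/N_t$, the conditional probability of this is at most
\[
2K\exp\Big(-\frac{N_ty^4\delta^4}{72\kappa^2G^2\nu_t^2}\Big)\le2K\Big(\frac q{2K}\Big)^{y^4}\le q^{y^4}.
\]
Taking expectations proves the claim. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}
The probability bound is Lemma~\ref{lem:track}.

\textbf{Sample count.} By \eqref{eq:budget},
\[
\sum_{t<T}\|\theta_{t+1}-\theta_t\|\le\frac{14}{13G}\sum_{t<T}\frac{\nu_t^2}{13\eta}\le\frac1{2\eta},
\qquad\text{so}\qquad\sum_{t=1}^Tn_t\le T+\frac N{2\eta}.
\]
A restart after the first occurs only when the values $n_t$ since the previous restart, including the current one, sum to more than $N$. These restarts therefore cost at most $\sum_tn_t$ rollouts in total. The corrections also cost at most $\sum_tn_t$. Hence the critic uses at most $N+2T+N/\eta$ rollouts per task. By \eqref{eq:budget}, the weight updates use
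\[
\sum_{t<T}N_t\le T+72\kappa^2G^2\delta^{-4}\log(2K/q)\cdot5G.
\]
This gives the bound on rollouts. The rollout lengths are i.i.d.\ with mean at most $3/(1-\gamma)$, which proves (a).

\textbf{One-step ascent.} Work on $\cE$ and put $\mu=\max\{\eta,\zeta\}$. Let $t\le T$ satisfy $\nu_t>13\mu$. Take any $v$ with $\max_k\|v^k-u_t^k\|\le\eta$, and let $y=\varrho(v)$. By Lemmas~\ref{lem:sens} and~\ref{lem:gamma},
\[
\|y\|\ge\nu_t-\eta\ge\tfrac{12}{13}\nu_t>12\mu,\qquad
\|v^k-\nabla J^k(\theta_t)\|\le2\eta+\zeta\le\|y\|/4.
\]
Since $\langle v^k,y\rangle\ge\|y\|^2$, we get $\langle\nabla J^k(\theta_t),y\rangle\ge\frac34\|y\|^2$. By $G$-smoothness, for every $k$,
\begin{align}\label{eq:ascent}
J^k(\theta_t+y/G)-J^k(\theta_t)\ge\Big(\frac34-\frac12\Big)\frac{\|y\|^2}G\ge\frac{\nu_t^2}{5G}.
\end{align}

\textbf{Stationarity.} Suppose that $\nu_t>13\mu$ for all $t\le T$. Sum \eqref{eq:ascent} with $v=v_t$ for $t<T$ and $v=u_T$ for $t=T$. Since $J^k\in[0,1]$, this gives $\sum_{t\le T}\nu_t^2\le5G$. Then neither stopping condition holds at $T$, a contradiction. Hence $\nu_{\hat t}\le13\mu$, and Lemma~\ref{lem:sens} gives
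\[
\|\varrho^*(\tout)\|\le\nu_{\hat t}+\eta+\zeta\le15\mu.
\]
This proves (b).

\textbf{Monotonicity.} If $\zeta\le\eta$, then $\nu_t>13\mu$ for all $t<T$. So \eqref{eq:ascent} applies at every step, and $\nu_{\hat t}\le13\mu$ forces $\hat t=T$. If $\zeta>\eta$ and $\|\varrho_t^*\|>15\zeta$, then $\nu_t\ge\|\varrho_t^*\|-\eta-\zeta>13\mu$, and \eqref{eq:ascent} applies again. This proves (c). \hfill$\square$

\subsection{Proofs of Corollaries~\ref{cor:mean} and~\ref{cor:hp}}
We always have $\|\varrho^*\|\le G$. So Theorem~\ref{thm:main}(b) gives $\E\|\varrho^*(\tout)\|^2\le\epsilon+225\zeta^2+G^2p$. For $t<T$, \eqref{eq:budget} gives $\|\varrho_t\|\le\frac{14}{13}\sqrt{5G}\le G$. Integrating Proposition~\ref{prop:ca} with $q=\frac12$ yields
\[
\E\big[\mathbf 1\{t<T\}\|\varrho_t-\varrho_t^*\|\big]\le\delta\Big(1+\int_1^\infty2^{-y}\,dy\Big)+\sqrt{\zeta(2G+\zeta)}+2Gp.
\]
In Option I, $\eapp\le CB+1/(1-\gamma)$, so the middle term is $\cO(\sqrt{\eapp})$. Together with Theorem~\ref{thm:main}(a), this proves Corollary~\ref{cor:mean}. For Corollary~\ref{cor:hp}, take $y=1$ in Proposition~\ref{prop:ca} and a union bound over $t<\bar T$. \hfill$\square$

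\section{Lower bound analysis}
Symbols introduced in each of the next two subsections are local to that subsection.

\subsection{Proof of Theorem~\ref{thm:deltalower}}
We turn the square-root sensitivity identified in \cite{svaiter,huang} into a testing problem. Let $h=36\delta\le\frac12$, and index the two instances by $x\in\{0,2h^2\}$. Take $\mathcal S=\{1,2,3\}$, $\mathcal A=\{0,1\}$, initial parameter $\theta_0=0\in\R^3$, and
\[
\pi_\theta(1|s)=\tfrac12+\tfrac14\sin\theta(s),
\]
where $\theta(s)$ is coordinate $s$ of $\theta$. The rewards are $r_k(s,a)=a\,c_k(s)$ with $c_1=(1,0,0)$ and $c_2=(1,h,0)$. For all $(s,a)$, set $P_k(\cdot|s,a)=\xi_0^k$, where
\[
\xi_0^1=\tfrac13(1,1,1),\qquad\xi_0^2=\tfrac13(1-x,\,1,\,1+x).
\]

\textbf{Assumptions.} The first two derivatives of $\log(2\pm\sin y)$ are bounded by $1$, so Assumption~\ref{as:smooth} holds with $C=1$. State-action pairs are i.i.d.\ with law $d_\theta^k(s,a)=\xi_0^k(s)\pi_\theta(a|s)\ge1/24$. With one-hot features, $\eapp=0$. Viewing a vector $y$ as a function of $(s,a)$,
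\[
y^\top A_\theta^ky=\gamma(\E y)^2-\E y^2\le-(1-\gamma)\|y\|^2/24.
\]

\textbf{CA directions.} At $\theta_0$ the gradients are $g^1=(1,0,0)/12$ and $g^2=(1-x,h,0)/12$. If $x=0$, then $\varrho_0^*=g^1$. If $x=2h^2$, then
\[
144\langle g^2,g^1-g^2\rangle=x(1-x)-h^2\ge0,
\]
so $\varrho_0^*=g^2$. The second coordinate of $\varrho_0^*$ is thus $0$ in the first instance and $3\delta$ in the second. In both, $\|\varrho_0^*\|^2\ge1/576>\epsilon$, so success requires $T\ge1$.

Let $E$ be the event that $T\ge1$ and the second coordinate of $\varrho_0$ is at most $\delta$. It has probability at least $1-q$ in the first instance and at most $q$ in the second.

\textbf{Information.} Samples of task 1 have the same law in both instances. For a sample of task 2, the Kullback--Leibler (KL) divergence of the first law from the second is
\[
-\tfrac13\log(1-4h^4)\le\tfrac{16}9h^4\le2h^4.
\]
For adaptive sampling with a stopping time, \cite[Lemma~1]{kaufmann} states the following. The sum over sources of the expected number of draws times the KL divergence per draw is at least the binary KL divergence between the two probabilities of any event determined at stopping. Applied to $E$, it shows that the expected sample count $\bar N$ in the first instance satisfies
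\[
2h^4\bar N\ge(1-2q)\log\frac{1-q}q\ge\frac14\log\frac1q.
\]
Substituting $h=36\delta$ proves the theorem. \hfill$\square$

The proof also covers the batch-averaged direction of \cite{wang}. Its second coordinate depends on the environment only through $\xi_0^k(2)=\frac13$, so the learner can compute it from its weights and critics.

\subsection{Proof of Theorem~\ref{thm:epslower}}
The instance hides a chain of $n$ keys. Knowing one key gives a signal of size about $1/n$ on the next, so each key costs about $n^2$ samples. Every acceptable output reveals the last key.

\textbf{Step 1 (The MDP).} Let $n\ge20$, $D=\lceil4\log_2n\rceil$ and $h=1/(128n)$. The keys are $z_1,\dots,z_{n+1}\in\{\pm1\}^D$. Both $z_1$ and $z_{n+1}$ equal the all-ones vector, and the remaining keys index the family. An action is a triple $a=(i,b,c)$ with $i\in[n]$, $b\in\{\pm1\}^D$ and $c=(c_0,c_1)\in\{\pm1\}^{2D}$. Let $\mathrm{agr}(a)$ be the fraction of coordinates in which $c$ agrees with $(z_i,z_{i+1})$, and set
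\[
R_z(a)=\tfrac14+\tfrac14\mathbf 1\{b=z_i\}\big(1+h\,\mathrm{agr}(a)\big)\in[\tfrac14,\tfrac34].
\]
The initial state is uniform on $\{s_{\rm key},s_{\rm aux}\}$. The other two states, $s_+$ and $s_-$, are absorbing. The reward is $1$ in $s_+$ and $0$ elsewhere. The probability of moving to $s_+$ is $R_z(a)$ from $s_{\rm key}$, and $\frac1{32}\mathbf 1\{b_1=1\}$ from $s_{\rm aux}$. The remaining probability goes to $s_-$.

\textbf{Step 2 (The policy class).} Let $\sigma(y)=1/(1+e^{-y})$. Define $\chi(y)=\sigma(\tan\pi y)$ for $|y|<\frac12$, extended by $0$ on the left and $1$ on the right. This function is smooth, with $\chi(y)+\chi(-y)=1$ and $0\le\chi'\le4$. Fix a smooth, even, convex function $\rho$ with $\rho=0$ on $[-1,1]$ and $\rho'=1$ on $[2,\infty)$.

For $x=(x_0,x_1,\dots,x_{n+1})\in\R\times(\R^D)^{n+1}$ and $i\in[n]$, let
\[
\alpha_i=\chi(x_0-i+\tfrac12)\,\chi(i+\tfrac12-x_0),
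\]
omitting the first factor for $i=1$ and the second for $i=n$. On $[i,i+1]$ we have $\alpha_{i+1}=\chi(x_0-i-\frac12)=1-\alpha_i$, and all other weights vanish. Only $\alpha_1=1$ is nonzero for $x_0\le1$, and only $\alpha_n=1$ for $x_0\ge n$. Define
\begin{align*}
f_a(x)&=\alpha_i\prod_{j=1}^D\chi(b_jx_{ij})\,\sigma(c_{0j}x_{ij})\,\sigma(c_{1j}x_{i+1,j}),\\
U(x)&=\frac1n\Big(x_0-1-\sum_{l=1}^{n+1}\sum_{j=1}^D\rho(x_{lj})\Big).
\end{align*}
Then $\sum_af_a=1$. With $\mu=1/|\mathcal A|$, set
\[
\pi(a|s_{\rm key})=\tfrac12(f_a+\mu),\qquad\pi(a|s_{\rm aux})=2\mu\,\sigma(b_1U),
\]
and let the policy be uniform in $s_\pm$. This class does not depend on the keys.

We now bound the score. For $w=\tan\pi y$ we have $w'=\pi(1+w^2)$, $w''=2\pi^2w(1+w^2)$, and
\[
\chi'=\chi(1-\chi)w',\qquad\chi''=\chi(1-\chi)\big((1-2\chi)w'^2+w''\big).
\]
If $w\le0$, then $|w|\le\log(1/\chi)$. If $w\ge0$, then $1-\chi\le e^{-w}$. Hence, wherever $\chi>0$,
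\[
|\chi'|=\cO\big(\chi\log^2(e/\chi)\big),\qquad|\chi''|=\cO\big(\chi\log^4(e/\chi)\big),
\]
with absolute constants. The same bounds hold for $\sigma$. The function $f_a$ has at most $3D+2$ factors, and each is at least $f_a$. Therefore
\[
\|\nabla f_a\|=\cO(D)\,f_a\log^2(e/f_a),\qquad\|\nabla^2f_a\|=\cO(D^2)\,f_a\log^4(e/f_a),
\]
and both derivatives vanish where $f_a=0$.

For $j\in\{2,4\}$, the function $y\log^j(e/y)$ increases on $(0,e^{-3}]$, and $\mu\le e^{-3}$. So $y\log^j(e/y)\le(y+\mu)\log^j(e/\mu)$ on $(0,1]$. Since $\log(e/\mu)=\cO(D)$, the gradient and Hessian of $\log\pi(a|s_{\rm key})$ have norms $\cO(D^3)$ and $\cO(D^6)$. At $s_{\rm aux}$ both are $\cO(1)$, because $\nabla U$ and $\nabla^2U$ are.

Put $\theta=C_0D^3x$ with a large absolute constant $C_0$. Then Assumption~\ref{as:smooth} holds with $C=1$. The initial point has $x_0=1$, $x_1=z_1$ and all other blocks equal to zero.

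\textbf{Step 3 (An acceptable output reveals $z_n$).} Define
\[
\beta_i=\prod_j\chi(z_{ij}x_{ij}),\qquad
u_i=\frac1{2D}\sum_{l\in\{i,i+1\}}\sum_j\sigma(z_{lj}x_{lj}),\qquad
W=\sum_{i=1}^n\alpha_i\beta_i(1+hu_i).
\]
The normalized return is $\gamma$ times the probability of reaching $s_+$. Up to a constant that does not depend on $x$, it equals
\[
\tfrac\gamma{16}\Phi(x),\qquad\text{where }\Phi=W+\tfrac14\sigma(U).
\]
At the initial point $\Phi\ge9/8$. So a point with $J\ge J(\theta_0)-\gamma/512$ has $\Phi\ge35/32$. Since $W\le(1+h)\sum_i\alpha_i\beta_i\le33/32$ and $\sigma\le1$, it follows that
\begin{align}\label{eq:level}
\sigma(U)\ge\tfrac14,\qquad\sum_i\alpha_i\beta_i\ge\tfrac{27}{33}>\tfrac34.
\end{align}

We claim that if such a point has $x_0<n$, then $\|\nabla\Phi\|\ge h/(30D)$. Here $U<1$, so $\sigma(U)\in[\frac14,\frac34]$ and $\sigma'(U)\ge\frac3{16}$. Let $i=\max\{1,\lfloor x_0\rfloor\}$ and $y_j=z_{i+1,j}x_{i+1,j}$. Only $\alpha_i$ and $\alpha_{i+1}$ can be nonzero. All $\beta_l$ and $u_l$ are nondecreasing in $y_j$, and $\partial U/\partial y_j\ge0$ when $y_j\le1$. There are three cases.
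\begin{itemize}
\item If some $y_j<-2$, then $\partial\Phi/\partial y_j\ge\sigma'(U)/(4n)\ge3/(64n)=6h$.
\item If some $y_j\in[-2,1]$, then $\sigma'(y_j)\ge\frac1{10}$. Both $u_i$ and $u_{i+1}$ contain $\sigma(y_j)$. So \eqref{eq:level} gives $\partial\Phi/\partial y_j\ge\frac34\cdot\frac h{20D}\ge\frac h{30D}$.
\item If all $y_j>1$, then $\beta_{i+1}=1$, and
\[
\frac{\partial\Phi}{\partial x_0}=\chi'(x_0-i-\tfrac12)\big[1+hu_{i+1}-\beta_i(1+hu_i)\big]+\frac{\sigma'(U)}{4n}\ge-4h+6h=2h.
\]
\end{itemize}
This proves the claim. At such points, $\|\nabla_\theta J\|\ge\gamma/(C_1nD^4)$ for an absolute constant $C_1$.

Choose the largest $n$ for which this bound exceeds $\sqrt\epsilon$. Then $n=\Theta(\epsilon^{-1/2}\log^{-4}(1/\epsilon))$, and every acceptable output has $x_0\ge n$. By \eqref{eq:level}, it has $\beta_n>\frac34$. Each factor of $\beta_n$ then exceeds $\frac12$, so $\mathrm{sign}(x_n)=z_n$.

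\textbf{Step 4 (Finding $z_n$ takes $\Omega(n^3)$ samples).} Draw $z_2,\dots,z_n$ independently and uniformly. Only queries at $s_{\rm key}$ are informative, and each returns a Bernoulli$(R_z(a))$ answer. Say that a query $(i,b,c)$ \emph{hits level $i$} if $b=z_i$. We show that a strategy with $M=n^2(n-1)/2$ queries hits level $n$ with probability at most $\frac1{10}$.

Consider a modified game with a counter $\ell$, initially $1$. A query that hits level $\ell+1$ first raises the counter by one. The query is then answered with mean $R_z(a)$ if $i\le\ell$, and with mean $\frac14$ otherwise. The two games can be coupled to agree until a query hits a level at least two above the current counter.

In the modified game, the likelihood of a history of queries, answers and counters that ends with counter $\ell$ depends only on $z_1,\dots,z_{\ell+1}$. The keys $z_{\ell+2},\dots,z_n$ are therefore conditionally uniform. So the coupling fails with probability at most $M2^{-D}\le1/(2n)$.

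In the modified game, let $t_\ell$ be the index of the query that raises the counter to $\ell$, with $t_1=0$. Call a level $\ell<n$ \emph{short} if the counter reaches $\ell+1$ and $t_{\ell+1}-t_\ell\le n^2$. Condition on $z_1,\dots,z_\ell$ and on the history through query $t_\ell$, excluding its answer. The likelihood of this history does not involve $z_{\ell+1}$, so that key is still uniform. Freeze the counter at $\ell$ from now on. This does not change whether one of the next $n^2$ queries hits level $\ell+1$. These queries depend on at most $n^2$ further answers.

Compare this with the experiment in which those answers are generated with the all-ones vector in place of $z_{\ell+1}$. There the queries are independent of $z_{\ell+1}$, so a hit has probability at most $n^22^{-D}\le n^{-2}$. The answer means in the two experiments lie in $[\frac14,\frac34]$ and differ by at most $h/4$. Each answer thus contributes KL divergence at most $(h/4)^2/\frac3{16}=h^2/3$. By the chain rule and Pinsker's inequality, applied for each value of $z_{\ell+1}$,
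\[
\mathbb P(\ell\text{ is short})\le n^{-2}+nh/\sqrt6<\tfrac1{100}.
\]
If the counter reaches $n$ within $M$ queries, then at least half of the $n-1$ levels are short. By Markov's inequality, this has probability at most $\frac1{50}$. In the original game, level $n$ is therefore hit with probability at most $\frac1{50}+\frac1{2n}<\frac1{10}$.

By Step 3, a successful learner can hit level $n$ with one extra query. Averaged over the keys, it must therefore use at least $M$ samples with probability at least $\frac12-\frac1{10}$. For some choice of keys, its expected number of samples is at least $2M/5=\Omega(\epsilon^{-3/2}\log^{-12}(1/\epsilon))$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:minimax}}
The upper bound is Corollary~\ref{cor:hp} for Option II with $p=\frac18$. Theorem~\ref{thm:deltalower} with $q=\frac14$ gives $\Omega(\delta^{-4})$. Two identical copies of a task from Theorem~\ref{thm:epslower} have $\varrho^*=\nabla J$, which gives $\widetilde\Omega(\epsilon^{-3/2})$. The larger of the two lower bounds is at least half their sum. \hfill$\square$

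\end{document}
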